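# The Price of an Unknown Rejection Loss in Stratified Adversarial Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

In stratified adversarial robustness (Chen et al., 2023), rejecting a perturbed input incurs a loss that is non-increasing in the perturbation size, and one classifier should do well without knowing this loss. We determine how far this goal can be met by unrestricted classifiers that know the data distribution, allowing randomization that the attacker observes. In the worst case over distributions with $k$ classes, the minimax excess total robust loss is exactly $(\ln 2)/2$ for $k=2$ and $1/e$ for $k\ge3$. The worst-case competitive ratio for utility (one minus the loss) is exactly $1+\ln k$. The lower bounds hold in dimension $k$, for step losses alone or ramp losses alone. If the unknown loss may also depend on the example, the ratio becomes $\sqrt{2k}-O(1)$. We also give inner and outer bounds on the attainable robustness curves in terms of the optimal robust accuracies without rejection, and construct distributions on which each bound is exact.

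## 1. Introduction

A classifier facing adversarial perturbations can protect itself by rejecting inputs, but rejection has a cost. Chen et al. (2023) model this cost by a non-increasing function of the perturbation size. They ask for one classifier that works across such functions, since the relevant one is not known during training. Their defense, consistent prediction-based rejection (CPR), rejects inputs near the decision boundary of a base classifier. Their Theorem 1 bounds its whole robustness curve.

Their tightness example treats one point of the curve at a time, with a different distribution for each point. This leaves room for a much better method, perhaps one that is nearly optimal for all rejection losses at once. We rule this out and compute the exact worst-case gap. We also treat input-dependent losses, which Chen et al. leave as future work.

Our results concern population performance, with any randomness revealed to the attacker. The contributions are as follows.

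- We bound the set of attainable robustness curves from inside and outside, and both bounds are sharp. On the distributions attaining the inner bound, the best CPR guarantee is optimal for every left-continuous input-independent loss (Theorem 1 and Corollary 1).
- We find the exact worst-case regret and competitive ratio for an unknown input-independent loss, for every number of classes (Theorem 2).
- When $n\le\sqrt k$ known groups of examples have separate unknown losses, the worst-case ratio is about $n(1+\ln(k/n^2))$. For arbitrary input-dependent losses it is $\sqrt{2k}-O(1)$ (Theorem 3).

### 1.1. Related Work

Tramèr (2022) showed that robust detection is equivalent to robust classification at half the radius, and Palumbo et al. (2024) used this in transductive learning. The same argument identifies the optimum at each single point of the curve (Lemma 1(c)). Without rejection, the optimum at one radius is described by optimal transport (Bhagoji et al., 2019) and by independent sets in a conflict graph (Dai et al., 2023). We use the latter viewpoint.

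Trade-offs between clean and adversarial performance are known without rejection (Tsipras et al., 2019) and with it (Laidlaw & Feizi, 2019; Al Makdah et al., 2021). Hou & Liu (2026) study training one model for a continuum of attack budgets. We know of no earlier minimax bound over rejection losses.

The constants in Theorem 2 are familiar from selling an item to a buyer of unknown value (Bergemann & Schlag, 2008; Eren & Maglaras, 2010). Our upper bound adapts their randomized prices, and our prior on losses is an equal-revenue distribution. The new step is a data distribution on which no selective classifier beats such pricing. Its analysis follows the proof of the inequality of Kraft (1949). In Theorem 3 we answer a random opponent with an independent copy. This device comes from maximal and stable lotteries in social choice (Fishburn, 1984; Cheng et al., 2019), where it also yields square-root bounds (Ebadian et al., 2022).

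## 2. Stratified Robustness with an Unknown Rejection Loss

**Notations.** Examples $\omega=(x,y)$ follow a Borel distribution $\mathcal D$ on $\Omega=\mathbb R^d\times[k]$, where $k\ge2$. We fix a norm, scaled so that the attack budget is $1$, and write $N(x,r)$ for the closed ball. A selective classifier is a Borel map $f:\mathbb R^d\to[k]\cup\{\bot\}$. A *mixture* $F$ is a random selective classifier, jointly Borel in its seed and input, which is drawn once and shown to the attacker. Its performance is averaged over the draw. All events below are universally measurable.

**Review.** An example $(x,y)$ is *$\alpha$-safe* for $f$ if $f=y$ on $N(x,\alpha)$ and $f\in\{y,\bot\}$ on $N(x,1)$. The *robustness curve* $A_f(\alpha)$, for $\alpha\in[0,1]$, is the probability of being $\alpha$-safe.

Let $R_r(h)$ be the robust error at radius $r$ of a classifier $h$ without rejection. The idealized CPR classifier $h_\delta$ rejects $z$ when $h$ is not constant on $N(z,\delta)$, and otherwise predicts $h(z)$. Theorem 1 of Chen et al. states that, for $\delta\in[0,1]$,

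$$A_{h_\delta}(\alpha)\ge 1-R_{\max\{\alpha+\delta,\,1-\delta\}}(h).\tag{1}$$

It is stated for two classes, but its proof applies to any $k$. The best value of the right side at a given $\alpha$ is

$$v(\alpha):=\sup_h\big(1-R_{(1+\alpha)/2}(h)\big).$$

We call $v$ the *profile* of $\mathcal D$. It is non-increasing and takes values in $[1/k,1]$.

**Rejection Losses.** A rejection loss is a Borel function $\ell:[0,1]\times\Omega\to[0,1]$, non-increasing in its first argument, with $\ell(0,\omega)=1$. It is *uniform* if it does not depend on $\omega$. The two uniform families of Chen et al. are the step losses $\mathbf 1\{r\le\alpha\}$ and the ramp losses $(1-r)^t$, for which we take $t\ge1$.

An example $\omega=(x,y)$ costs $1$ if $f$ gives a wrong label to some $z\in N(x,1)$. Otherwise it costs the supremum of $\ell(\|z-x\|,\omega)$ over rejected $z\in N(x,1)$, or $0$ if there are none. The expected cost is the *total robust loss*, and the *utility* $U(f;\ell)$ is one minus this loss. For the step loss at $\alpha$, the utility is $A_f(\alpha)$. Let $U^*(\ell)=\sup_fU(f;\ell)$.

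**Definition 1.** The *regret* and the *ratio* of a family $\mathcal L$ of losses on $\mathcal D$ are

$$\inf_F\sup_{\ell\in\mathcal L}\big(U^*(\ell)-U(F;\ell)\big)\qquad\text{and}\qquad\inf_F\sup_{\ell\in\mathcal L}\frac{U^*(\ell)}{U(F;\ell)}.$$

**Retained Sets.** A classifier is essentially a choice of examples to protect. For closed $S\subseteq\Omega$, let $f_S(z)=y$ if $y$ is the only label of $S$ within distance $1$ of $z$, and let $f_S(z)=\bot$ otherwise. Let $d_S(x,y)\in[0,\infty]$ be the distance from $x$ to the examples of $S$ with labels other than $y$. Define

$$V(S;w)=\int_S w(d_S(\omega),\omega)\,d\mathcal D,\qquad w_\ell(t,\omega)=\begin{cases}0&t\le1,\\ 1-\ell(t-1,\omega)&1<t\le2,\\ 1&t>2.\end{cases}$$

A set is *$r$-separated* if its differently labeled examples are at distance greater than $r$. The next lemma is proved in Appendix A.

**Lemma 1.**

(a) *If $(x,y)$ is $\alpha$-safe and $(x',y')$ is $0$-safe for $f$, with $y\ne y'$, then $\|x-x'\|>1+\alpha$.*

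(b) *$U(f_S;\ell)\ge V(S;w_\ell)$, and $U^*(\ell)=\sup_SV(S;w_\ell)$.*

(c) *Both $v(\alpha)$ and $\sup_fA_f(\alpha)$ equal the supremum of the masses of $(1+\alpha)$-separated sets.*

(d) *For uniform $\ell$, $\;U(F;\ell)=\int_0^1\inf\{A_F(r):\ell(r)>s\}\,ds$.*

## 3. Theoretical Analysis

By Lemma 1(c), the bound (1) can reach the optimum at any one point of the curve. Three questions remain.

**Q1.** *How far can it be improved as a whole curve?*

**Q2.** *How much must be lost when the rejection loss is unknown?*

**Q3.** *What changes when the loss also depends on the example?*

### 3.1. Attainable Robustness Curves

Call a non-increasing $u:[0,1]\to[0,1]$ *attainable* if, for every $\gamma<1$, some mixture has $A_F\ge\gamma u$ everywhere. Consider the conditions

$$K_v(u):=\int_0^{u(0)}\frac{ds}{\inf\{v(\alpha):u(\alpha)>s\}}\le1,\tag{I}$$

$$u(0)+(k-1)u(\alpha)\le k\,v(\alpha)\quad\text{for all }\alpha\in[0,1].\tag{O}$$

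**Theorem 1.** *For every norm and every distribution with profile $v$, condition (I) is sufficient for attainability and condition (O) is necessary.*

*Both conditions are sharp. Let $1\le p\le\infty$, and let $v:[0,1]\to[1/k,1]$ be non-increasing and right-continuous with finitely many values. In some dimension there are two finitely supported distributions with profile $v$ under the $p$-norm. On the first, attainability is equivalent to (I). On the second, it is equivalent to (O).*

**Proof Sketch:** For each $\beta$, CPR gives a curve of height $v(\beta)$ on $[0,\beta]$. Condition (I) says that a mixture of such rectangles covers $u$. On the tree distribution of Section 4, every classifier defines disjoint subtrees, whose masses give (I) back. For (O), the $\alpha$-safe examples stay separated when we add all $0$-safe examples of one class. Appendix B gives the full proof. ∎

**Corollary 1.** *On the first distribution, every left-continuous uniform loss satisfies*

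$$U^*(\ell)=\sup_{\beta\in[0,1]}v(\beta)\big(1-\ell(\beta+)\big),\qquad\text{where }\ell(1+):=0.$$

**Optimality of CPR.** Optimizing (1) over $h$ and $\delta$ already guarantees this value on every distribution with profile $v$. Thus no deterministic method or mixture has a better guarantee in terms of such a profile, for any step or ramp loss.

**A Trade-off on Every Distribution.** Never rejecting has regret at most $v(0)-v(1)$ for uniform losses. Condition (O) at $\alpha=1$ shows that the regret for step losses is always at least $(v(0)-v(1))/k$. So whenever rejection helps at all, no classifier is optimal for all losses. With two classes, at least half of the regret of never rejecting is unavoidable.

### 3.2. The Price of an Unknown Loss

**Theorem 2.** *Let $\mathcal L$ be all uniform losses, the step losses, or the ramp losses. In each case, over distributions with $k$ classes,*

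$$\sup_{\mathcal D}\ \mathrm{regret}=\begin{cases}(\ln2)/2&k=2,\\ 1/e&k\ge3,\end{cases}\qquad\qquad\sup_{\mathcal D}\ \mathrm{ratio}=1+\ln k.$$

*The upper bounds hold for every norm and dimension. For each $1<p\le\infty$, the suprema are approached by finitely supported distributions in $\mathbb R^k$ with the $p$-norm and with $v(0)=1$.*

**Proof Sketch:** For the upper bounds, we shift or scale $v$ until it satisfies (I). For the lower bounds, we place the tree distribution on $k$ parallel lines. Its levels lie at widely separated scales, where ramp losses act like step losses. Appendix C gives the full proof. ∎

For example, there is a noiseless binary problem in the Euclidean plane on which every selective classifier has excess total robust loss above $0.34$ for some ramp loss.

**Tuning at Deployment.** One might fix the base classifier and choose $\delta$ after learning the loss. For step losses, the guarantee (1) obeys the same lower bounds even then (Appendix C).

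### 3.3. Input-Dependent Losses

Partition $\Omega$ into $n$ known Borel groups, each with its own unknown uniform loss. Let $C_n(k)$ be the supremum of the ratio over normed spaces, distributions and partitions. Let $C_\infty(k)$ be the supremum for the family of all rejection losses.

**Theorem 3.** *For $1\le n\le\sqrt k$,*

$$n\Big(1+\ln\frac{\lfloor k/n\rfloor}{n}\Big)\le C_n(k)\le n\Big(1+\ln\Big(\frac{k}{n^2}+\frac12\Big)\Big).$$

*Moreover,*

$$\sqrt{2k}-\tfrac52\le C_k(k)\le C_\infty(k)\le\sqrt{2k}.$$

*The lower bounds hold for each $p$-norm with $1<p\le\infty$, in dimension at most $2k$, with groups that are unions of classes.*

**Proof Sketch:** By a minimax argument, we may assume that the loss is drawn from a known prior. We draw an independent copy and use its optimal retained set. Wherever both sets retain an example, one of them protects it at least as well as the other. Symmetry turns this into a quadratic bound. The lower bounds use conflicting copies of the tree distribution, and classes arranged on a cycle. Appendix D gives the full proof. ∎

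The first two bounds agree asymptotically when $n=o(\sqrt k)$. The second pair shows that one loss per class is already almost as hard as an arbitrary input-dependent loss.

## 4. The Hard Distribution

Fix $1\ge v_0>\dots>v_m\ge1/k$. Put $\theta_j=(kv_j-1)/(k-1)$ and $\theta_{-1}=1$. Draw $W_m$ uniformly from $[k]$. For $j=m,\dots,0$, let $W_{j-1}$ copy $W_j$ with probability $\theta_j/\theta_{j-1}$, and otherwise draw it afresh uniformly. The label is $Y=W_{-1}$. We discard outcomes of probability zero.

A *level-$j$ cell* is an event that fixes $(W_j,\dots,W_m)$. Any two cells are nested or disjoint. Given a level-$j$ cell, $Y$ copies $W_j$ with probability $\theta_j$ and is otherwise uniform. Therefore

$$\max_y\Pr[Y=y\mid B]=\Pr[Y=W_j\mid B]=v_j\quad\text{for every level-}j\text{ cell }B.\tag{2}$$

Set $\lambda_0=1/v_0$ and $\lambda_j=1/v_j-1/v_{j-1}>0$ for $j\ge1$.

**Lemma 2.** *Let $S_0\supseteq\dots\supseteq S_m$ be events. Suppose that, for each $j$, no level-$j$ cell contains an outcome of $S_j$ and a differently labeled outcome of $S_0$. Then $\sum_j\lambda_j\Pr[S_j]\le1$.*

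*Proof.* Call a cell $B$ *pure* if $S_0\cap B$ has at most one label, and write $j(B)$ for its level. The maximal pure cells are disjoint. An outcome of $S_j$ lies in a pure level-$j$ cell, and hence in a maximal pure cell with $v_{j(B)}\le v_j$. Put $S_{m+1}=\emptyset$. Summing over maximal pure cells and using (2),

$$\sum_j\lambda_j\Pr[S_j]=\sum_j\frac{\Pr[S_j\setminus S_{j+1}]}{v_j}\le\sum_B\frac{\Pr[S_0\cap B]}{v_{j(B)}}\le\sum_B\Pr[B]\le1.\qquad∎$$

Now let $0=a_0<\dots<a_m\le1$. Suppose the outcomes are placed in $\mathbb R^d$ so that differently labeled outcomes in a common level-$j$ cell are within distance $1+a_j$. By Lemma 1(a), the sets of $a_j$-safe outcomes of any classifier satisfy the hypothesis of Lemma 2. Averaging gives

$$\sum_j\lambda_jA_F(a_j)\le1\quad\text{for every mixture }F.\tag{3}$$

Appendix B gives a placement that realizes a prescribed profile. Appendix C gives one in dimension $k$.

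## 5. Conclusion and Discussion

An unknown rejection loss has a price that no amount of data or computation removes. For uniform losses, randomizing over classifiers optimized for single radii achieves the best worst-case price. Letting the loss vary across examples raises the ratio from logarithmic in the number of classes to a square root.

**Limitations & Future Work.** The upper bounds are existence results and do not address sample or computational cost. Theorem 3 leaves a constant-factor gap for intermediate numbers of groups.

Our lower bounds do not in general cover coins hidden from the attacker. They do for two classes and step losses. Indeed, suppose label $y$ is output at $z$ with probability $p_y(z)$. Draw one uniform $\xi\in[0,1]$, predict $1$ where $\xi<p_1(z)$, predict $2$ where $\xi>1-p_2(z)$, and reject elsewhere. Both rules give $(x,y)$ the utility $\min\{\inf_{N(x,\alpha)}p_y,\ 1-\sup_{N(x,1)}p_{3-y}\}$. We leave hidden coins with more classes open.

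# Supplementary Material

Appendix A proves Lemma 1. Appendices B, C and D prove Theorems 1, 2 and 3.

We use one standard compactness fact. The closed subsets of $\mathbb R^d$, including the empty set, form a compact metrizable space under pointwise convergence of their distance functions in $[0,\infty]$ (Rockafellar & Wets, 1998, Chapter 4). We apply it label by label to closed subsets of $\Omega$. If $S_i\to S$, then $d_{S_i}\to d_S$ and $\limsup\mathbf 1_{S_i}\le\mathbf 1_S$ pointwise.

## A. Proof of Lemma 1

(a) Otherwise $N(x,\alpha)$ meets $N(x',1)$. At a common point, $f$ would equal $y$ and also lie in $\{y',\bot\}$.

(b) Let $\omega=(x,y)\in S$ and $z\in N(x,1)$. Then $f_S(z)\in\{y,\bot\}$, and $z$ is rejected only if $\|z-x\|\ge d_S(\omega)-1$. This gives the inequality.

Conversely, fix $f$. Examples that are not $0$-safe cost $1$. Let $S$ be a compact set of $0$-safe examples, and let $\omega\in S$ have $d_S(\omega)\le2$. This distance is attained. By (a), it exceeds $1$ and $\omega$ is not $(d_S(\omega)-1)$-safe. Hence $\omega$ costs at least $\ell(d_S(\omega)-1,\omega)$. So $U(f;\ell)$ is at most $V(S;w_\ell)$ plus the $0$-safe mass outside $S$. By inner regularity, that mass can be made arbitrarily small.

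(c) The $\alpha$-safe set of any $f$ is $(1+\alpha)$-separated by (a). So is the set on which any $h$ is robustly correct at radius $(1+\alpha)/2$. Conversely, let $S$ be compact and $(1+\alpha)$-separated. All of $S$ is $\alpha$-safe for $f_S$. The closed $(1+\alpha)/2$-neighborhoods of its classes are disjoint, so some $h$ is robustly correct on all of $S$. Inner regularity finishes the proof.

(d) For $0\le s<1$, an example costs at most $s$ exactly when it is $r$-safe for every $r$ with $\ell(r)>s$. These events decrease in $r$, so their intersection has probability $\inf\{A_F(r):\ell(r)>s\}$. Integrate over $s$. ∎

## B. Proofs of Theorem 1 and Corollary 1

**Sufficiency of (I).** Fix $\gamma\in(0,1)$. We claim that for each $q\in(0,v(0)]$, some classifier $g_q$ has curve at least $\gamma q$ on the interval $\{v\ge q\}$.

If this interval is $[0,a]$, apply Lemma 1(c) at $a$. If it is $[0,a)$, take $\alpha_i\uparrow a$ inside it, and compact $(1+\alpha_i)$-separated sets of mass at least $\gamma q$. A subsequential limit $S$ has mass at least $\gamma q$ by Fatou's lemma, and $d_S\ge1+a$ on $S$. So $g_q=f_S$ works.

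For $0\le s<u(0)$, write $\underline v(s)=\inf\{v(\alpha):u(\alpha)>s\}$. Let $q(s)$ be $\underline v(s)$ rounded down to an integer power of $\gamma$. Draw $s$ with density $1/\underline v(s)$ and use $g_{q(s)}$. By (I), this takes total probability at most $1$, and we assign the rest arbitrarily. If $s<u(\alpha)$, then $v(\alpha)\ge q(s)$. Hence

$$A_F(\alpha)\ge\int_0^{u(\alpha)}\frac{\gamma q(s)}{\underline v(s)}\,ds\ge\gamma^2u(\alpha).$$

**Necessity of (O).** Fix $f$ and a label $y$. By Lemma 1(a), the $\alpha$-safe examples together with the $0$-safe examples of label $y$ form a $(1+\alpha)$-separated set. Averaging its mass over $y$ gives

$$A_f(\alpha)+\frac{A_f(0)-A_f(\alpha)}k\le v(\alpha).$$

This is (O) for $A_f$. It passes to mixtures, and then to attainable curves.

For sharpness, write $v=v_j$ on $[\alpha_j,\alpha_{j+1})\cap[0,1]$. Here $0=\alpha_0<\dots<\alpha_m\le1$, $\alpha_{m+1}=2$ and $v_0>\dots>v_m$.

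**The first distribution.** Take the tree of Section 4 with the standard embedding that has one coordinate per cell. Map an outcome with cells $B_0,\dots,B_m$ to $\sum_jc_je_{B_j}$. For finite $p$, choose $c_j>0$ so that $2\sum_{i\le j}c_i^p=(1+\alpha_{j+1})^p$. For $p=\infty$, let $c_j=1+\alpha_{j+1}$.

Outcomes in the same level-$j$ cell are within distance $1+\alpha_j$. Outcomes in different level-$j$ cells are at distance at least $1+\alpha_{j+1}$. For $\alpha\in[\alpha_j,\alpha_{j+1})$, a $(1+\alpha)$-separated set therefore has at most one label per level-$j$ cell. By (2), its mass is at most $v_j$, and the set $\{Y=W_j\}$ attains this. So the profile is $v$.

Put $u_j=u(\alpha_j)$ for $j\le m$ and $u_{m+1}=0$. For $u_{j+1}\le s<u_j$ we have $\underline v(s)=v_j$. Thus

$$K_v(u)=\sum_j\frac{u_j-u_{j+1}}{v_j}=\sum_j\lambda_ju_j.$$

By (3) with $a_j=\alpha_j$, every attainable $u$ satisfies (I).

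**The second distribution.** For $0\le j\le m$, cluster $j$ consists of $k$ equally likely, differently labeled points at mutual distance $1+\alpha_j$. Its total mass is $\theta_{j-1}-\theta_j$. Add one more cluster, a single point of mass $\theta_m$. Place different clusters more than $2$ apart. By Lemma 1(c), the profile on $[\alpha_j,\alpha_{j+1})$ is $(1-\theta_j)/k+\theta_j=v_j$.

Let $S$ retain one point from each of clusters $0,\dots,i$ and all points of the other clusters. On $[\alpha_j,\alpha_{j+1})$, the curve of $f_S$ is at least

$$(1-\theta)/k+\min\{\theta,\theta_j\}\tag{4}$$

with $\theta=\theta_i$. This expression is affine in $\theta$ between consecutive values $\theta_i$. So mixtures achieve it for every $\theta\in[\theta_m,\theta_0]$.

Let $u$ satisfy (O), which implies $u(0)\le v_0$. If $u(0)\le v_m$, take $\theta=\theta_m$, for which (4) is constantly $v_m$. Otherwise take $\theta=(ku(0)-1)/(k-1)$. Then (4) equals $\min\{u(0),(kv_j-u(0))/(k-1)\}$, which is at least $u(\alpha)$ by (O). ∎

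**Proof of Corollary 1.** Let $c$ be the stated supremum. Lemma 1(c) and (d) give $U^*(\ell)\ge c$. For the converse, fix $f$ and put $E_\sigma=\{A_f>\sigma\}$. By Lemma 1(d) and Fubini's theorem,

$$U(f;\ell)\le\int_0^{A_f(0)}\big|\{s\in[0,1):\{\ell>s\}\subseteq E_\sigma\}\big|\,d\sigma.$$

The integrand is $1-\ell(a+)$ if $E_\sigma=[0,a]$, and $1-\ell(a)$ if $E_\sigma=[0,a)$. By left-continuity, in both cases it equals $\sup_{\beta\in E_\sigma}(1-\ell(\beta+))$. This is at most $c/\inf_{E_\sigma}v$. Hence $U(f;\ell)\le cK_v(A_f)\le c$. ∎

## C. Proof of Theorem 2

**Upper bounds.** For $C=1+\ln k$ and $\rho\in(0,1)$, the bounds $1/k\le v\le1$ give

$$K_v(v/C)\le\frac1C\int_0^1\frac{dq}{\max\{q,1/k\}}=1,\qquad K_v\big((v-\rho)_+\big)\le\int_\rho^1\frac{dq}{\max\{q,1/k\}}.$$

The last integral equals $1$ for $\rho=(\ln2)/2$ when $k=2$, and for $\rho=1/e$ when $k\ge3$. So both curves are attainable by Theorem 1. Every classifier has $A_f\le v$, so Lemma 1(d) gives the claimed bounds for all uniform losses at once.

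**Placement in dimension $k$.** Fix $b\in[1/k,1)$, $m\ge1$ and $M\ge2$. Take the tree with $v_j=b^{j/m}$, so that $Y=W_0$. Place each outcome at

$$x=2^{-1/p}e_Y+\Big(\sum_{j=0}^mt_jW_j\Big)\mathbf 1\in\mathbb R^k,$$

where $\mathbf 1$ is the all-ones vector. Two differently labeled outcomes whose coefficients of $\mathbf 1$ differ by $\tau$ are at distance $1+\varphi(\tau)$, where

$$\varphi(\tau)=\|2^{-1/p}(e_1-e_2)+\tau\mathbf 1\|_p-1.$$

This function is even and continuous, with $\varphi(0)=0$. It is strictly increasing on $[0,\infty)$. For finite $p>1$ this follows from strict convexity of $|\cdot|^p$, and for $p=\infty$ we have $\varphi(\tau)=|\tau|$.

Put $a_j=\varphi(k\sum_{i<j}t_i)$ and $\beta_j=\varphi(t_j/2)$. Choose $t_m,\dots,t_0>0$ in this order, each small enough that

$$\beta_j\le1\quad\text{and}\quad a_j\le\beta_j/M^2\quad\text{for all }j.$$

In particular, $k\sum_{i<j}t_i\le t_j/2$.

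Consider two differently labeled outcomes. If they share a level-$j$ cell, their distance is at most $1+a_j$, so (3) holds. Otherwise, let $i\ge j$ be the largest index at which they differ. Then $|\tau|\ge t_i/2\ge t_j/2$, and their distance is at least $1+\beta_j$. Thus $S=\{Y=W_j\}$ has mass $v_j$ and satisfies $d_S\ge1+\beta_j$ on $S$. Taking $j=0$ shows that $v(0)=1$.

The weights $\pi_j=b\lambda_j$ sum to $1$, and

$$\sum_j\pi_jA_F(a_j)\le b,\qquad\sum_j\pi_jv_j=b\big(1+m(1-b^{1/m})\big)\xrightarrow{m\to\infty}b\Big(1+\ln\frac1b\Big).\tag{5}$$

**Lower bounds.** Let $\ell^{(j)}$ be the step loss at $a_j$, or the ramp loss with exponent $M/\beta_j$. In both cases $\ell^{(j)}(a_j)\ge1-1/M$ and $\ell^{(j)}(\beta_j)\le1/M$. For the ramp loss, this uses $1-tr\le(1-r)^t\le e^{-tr}$.

An example that is not $a_j$-safe costs at least $\ell^{(j)}(a_j)$. Together with Lemma 1(b), this gives

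$$U(F;\ell^{(j)})\le A_F(a_j)+1/M,\qquad U^*(\ell^{(j)})\ge(1-1/M)v_j.$$

Average over $j\sim\pi$ and let $m,M\to\infty$. By (5), the worst-case regret is at least $b\ln(1/b)$ and the worst-case ratio is at least $1+\ln(1/b)$. Take $b=\max\{1/k,1/e\}$ for the regret and $b=1/k$ for the ratio. ∎

**Tuning $\delta$ afterwards.** For the step loss at $2a_j<\beta_j$, the optimum is at least $v_j$. For every $\delta$, the right side of (1) is at most $1-R_{1/2+a_j}(h)$. The sets on which $h$ is robustly correct at the radii $1/2+a_j$ satisfy the hypothesis of Lemma 2. So the $\pi$-average of the guarantee is again at most $b$.

## D. Proof of Theorem 3

### D.1. Reduction to a Known Prior

A *reward* is a Borel function $w:[0,\infty]\times\Omega\to[0,1]$, non-decreasing in its first argument, with $w(\infty,\omega)=1$. Let $\mathcal W$ be either all rewards, or those that depend on $\omega$ only through its group.

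**Lemma 3.** *Suppose that every finitely supported random pair $(w,I)$, with $w\in\mathcal W$ and $I\subseteq\Omega$ closed, satisfies*

$$\mathbb E\,V(I;w)\le C\sup_S\mathbb E\,V(S;w).$$

*Then the ratio of the corresponding family of losses is at most $C$.*

*Proof.* For a distribution $P$ on closed sets, consider the constraints

$$\int V(S;w)\,dP(S)\ge V(I;w)/C-\eta,$$

indexed by $w\in\mathcal W$, closed $I$ and $\eta>0$. Any finitely many can be met together, by the hypothesis and the minimax theorem for games in which one player has finitely many actions.

If $w$ is right-continuous in its first argument, Fatou's lemma shows that $V(\cdot\,;w)$ is upper semicontinuous. The constraint is then weakly closed. By compactness, one $P$ meets all constraints with right-continuous $w$, and hence meets them with $\eta=0$.

Now fix any $w\in\mathcal W$ and $I$. Rounding the first argument down to a finite set containing $0$ and $\infty$ gives a right-continuous reward $w'\le w$. For unrestricted rewards, round to $\{0,d_I(\omega),\infty\}$, which gives $V(I;w')=V(I;w)$. For groups, let the finite sets increase to a countable dense set containing all jumps of the $n$ functions, which gives $V(I;w')\to V(I;w)$. So $P$ meets every constraint with $\eta=0$. By Lemma 1(b), the mixture $f_S$ with $S\sim P$ has ratio at most $C$. ∎

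### D.2. Upper Bounds

Fix a random pair $(w,I)$ as in Lemma 3, and put $c=\sup_S\mathbb E\,V(S;w)$. Retaining the most likely class shows that $c\ge1/k$. Primes denote an independent copy of all the randomness.

**All losses.** Put $Z(\omega)=\mathbf 1_I(\omega)\,w(d_I(\omega),\omega)\in[0,1]$. Monotonicity of $w$ gives

$$V(I';w)\ge\int ZZ'\,\mathbf 1\{d_{I'}\ge d_I\}\,d\mathcal D.$$

By independence, symmetry and the Cauchy–Schwarz inequality,

$$c\ge\mathbb E\,V(I';w)\ge\tfrac12\int(\mathbb EZ)^2\,d\mathcal D\ge\tfrac12\big(\mathbb E\,V(I;w)\big)^2.$$

Hence $\mathbb E\,V(I;w)\le\sqrt{2c}\le c\sqrt{2k}$, and $C_\infty(k)\le\sqrt{2k}$.

**Groups.** Let group $G_g$ have mass $\mu_g$ and reward $w_g$. Draw an independent uniform $\sigma\in[0,1)$ and define

$$T_g=\{t:w_g(t)>\sigma\},\qquad H_g(S,T)=\mathcal D\{\omega\in S\cap G_g:d_S(\omega)\in T\},\qquad Z_g=H_g(I,T_g).$$

Then $\mathbb E\,V(S;w)=\sum_g\mathbb EH_g(S,T_g)$ and $\mathbb E\,V(I;w)=\sum_g\mathbb EZ_g$. Each $T_g$ is an upper interval of $[0,\infty]$. Such intervals are totally ordered by inclusion, and $H_g$ is monotone in $T$. We derive two bounds on $Q_g(z)=\Pr[Z_g\ge z]/c$.

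First, fix $g$ and $z>0$. For each of the finitely many values of $I$, the family of upper intervals $\{T:H_g(I,T)\ge z\}$ is upward closed. So one of these families contains all the others. Let $S$ be the corresponding value of $I$. Then $Z_g\ge z$ implies $H_g(S,T_g)\ge z$. Hence $c\ge z\Pr[Z_g\ge z]$, that is, $Q_g(z)\le1/z$.

Second, one of $T_g,T_g'$ contains the other, so

$$H_g(I',T_g)+H_g(I,T_g')\ge\min\{Z_g,Z_g'\}.$$

Taking expectations and summing gives $2c\ge c^2\sum_g\int Q_g^2$. Hence $\sum_g\int Q_g^2\le2k$.

Put $\Lambda=k/n+n/2\ge n$ and $\psi(z)=\max_{0\le q\le1/z}(q-q^2/(2\Lambda))$. This function is non-increasing. It equals $\Lambda/2$ for $z\le1/\Lambda$, and $1/z-1/(2\Lambda z^2)$ afterwards. The two bounds and the concavity of $\mu\mapsto\int_0^\mu\psi$ give

$$\frac{\mathbb E\,V(I;w)}c=\sum_g\int_0^{\mu_g}Q_g\le\frac k\Lambda+n\int_0^{1/n}\psi=\frac k\Lambda+n\ln\frac\Lambda n+\frac{n^2}{2\Lambda}=n\Big(1+\ln\frac\Lambda n\Big).$$

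Lemma 3 now gives the upper bound on $C_n(k)$.

### D.3. Lower Bounds

In each construction we draw a random loss, bound the expected utility of every fixed classifier, and compare it with the expected optimum. The bound extends to mixtures by averaging.

**Groups.** Let $\kappa=\lfloor k/n\rfloor\ge\max\{n,2\}$ and $b=n/\kappa$. Take $n$ copies of the distribution of Appendix C with $\kappa$ classes and this $b$. If $b=1$, use $m=0$ and $v_0=1$. Give the copies disjoint label sets, disjoint coordinate blocks and mass $1/n$ each. The label sets define the groups, with unused labels assigned arbitrarily.

Since $p>1$, some small $\xi>0$ has $\|e_1-\xi\mathbf 1\|_p<1$ in $\mathbb R^\kappa$. Translate each copy by $-2^{-1/p}\xi\mathbf 1$ within its block. For sufficiently small $t_j$, every point has norm below $2^{-1/p}$. So points of different copies are within distance $1$, and all points are within distance $2$.

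Choose a group uniformly, and independently choose $j\sim\pi$. Give that group the step loss at $a_j$, and give all other groups the step loss at $1$.

Fix a classifier. By Lemma 1(a), its $0$-safe examples lie in one copy. If one of them is $1$-safe, they all share a label, and the utility is at most $1/(n\kappa)$. Otherwise the classifier earns utility only when its copy is chosen. By (5), its expected utility is then at most $b/n^2=1/(n\kappa)$.

The expected optimum is at least $\frac1n\sum_j\pi_jv_j$. This tends to $\frac1\kappa(1+\ln(\kappa/n))$ as $m\to\infty$, and equals it when $b=1$. Dividing gives the lower bound on $C_n(k)$.

**One loss per class.** Let $s=\lfloor\sqrt{2k}-3/2\rfloor$. We show that $C_k(k)\ge s$, and may assume $s\ge2$.

Take one point of mass $1/k$ for each label $y\in\mathbb Z_k$. We arrange that labels at cyclic distance $r$ have points at distance $\Delta_r$, where $1<\Delta_1<\dots<\Delta_{\lfloor k/2\rfloor}\le2$.

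- For finite $p$, use the points $(2^{-1/p}e_y,\ k^{-1/p}\mathbf 1_{J_y})\in\mathbb R^{2k}$, where $J_y$ is the arc of $\lfloor k/2\rfloor$ labels starting at $y$. Then $\Delta_r=(1+2r/k)^{1/p}$.
- For $p=\infty$, the values $\Delta_r=1+2r/k$ define a metric. The rows of its distance matrix embed it in $\mathbb R^k$.

Choose labels $y_1,\dots,y_s$ around the cycle with successive gaps $2,3,\dots,s$. The closing gap is $k+1-s(s+1)/2$, which is at least $s$ because $s^2+3s\le2k$. Thus $y_i$ is at cyclic distance at least $i$ from the other chosen labels.

Rotate this pattern uniformly at random. Give class $y_i$ the step loss at $\Delta_{i-1}-1$, with the convention $\Delta_0=1$. Give every other class the step loss at $1$. Retaining the chosen classes yields utility at least $s/k$.

Now fix a classifier, and let $S$ be its set of $0$-safe labels. If $|S|\le1$, its utility is at most $1/k$. Otherwise, let $r_y$ be the clockwise gap from $y\in S$ to the next label of $S$, so that $\sum_{y\in S}r_y=k$. By Lemma 1(a), class $y$ earns utility only if $y=y_i$ for some $i\le r_y$. This has probability at most $r_y/k$. The expected utility is therefore at most $\sum_{y\in S}r_y/k^2=1/k$.

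Hence $C_k(k)\ge s>\sqrt{2k}-5/2$. ∎
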